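\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\WFR}{\mathrm{WFR}_\delta}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}

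\title{Sharp Resolution Thresholds for Discrete\\ Wasserstein--Fisher--Rao Reconstruction on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Wasserstein--Fisher--Rao (WFR) reconstruction infers transition and growth rates for $N$ cell types from $K+1$ snapshots of a population. We determine how large $N$ must be, as $K\to\infty$, for the result to approach continuous WFR dynamics. We work on the $d$-dimensional flat torus, with squared distance costs and exact, equally spaced snapshots of smooth positive densities. The cell types are arbitrary measurable sets of vanishing diameter, chosen independently of the population. If $N=o(K^{m+1})$ for an integer $m<d$, then along a subsequence the limiting action dominates a WFR action whose mobility matrix lies between $0$ and the identity and has trace $m$. For $m\ge1$, every such mobility is attained within any budget $N\gg K^m$. For budgets $K^m\ll N\lesssim K^{m+1}$, the smallest worst-case ratio of the discrete to the continuous action is exactly $d/m$. We characterize the consistent choices of cell types, show that they require $N\gg K^d$, and bound the worst-case error in the growth rate from below by a multiple of $\min\{1,KN^{-1/d}\}$. If the growth penalty may be multiplied by a constant, specially designed cell types recover the continuous growth rates with $N\gg K$ in every dimension, and this threshold is also optimal.
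\end{abstract}

\section{Introduction}\label{sec:intro}

Single-cell experiments observe a developing population at a sequence of times, without following any individual cell. Optimal transport is widely used to fill in the missing dynamics \cite{WOT,TIGON}. Its main task is to decide how much of an observed change comes from differentiation and how much from proliferation and death.

In a continuous state space, the Wasserstein--Fisher--Rao (WFR) geometry \cite{CPSV,KMV,LMS} makes this decision by least action. Given densities $\rho_t$ and a growth penalty $\delta>0$, it selects the velocity $b_t$ and growth rate $g_t$ that solve
\begin{equation}\label{eq:intro}
\min\int_0^1\!\!\int\bigl(|b_t|^2+\delta^2g_t^2\bigr)\rho_t\dd x\dd t,
\qquad
\partial_t\rho_t+\nabla\cdot(\rho_tb_t)=g_t\rho_t .
\end{equation}
Ying, Wang, Zhou, and Zhang \cite{YWZZ} recently built a counterpart at the level of cell types. They aggregate each snapshot into $N$ states, solve a static WFR problem between consecutive snapshots, and obtain Markov transition rates and growth rates in closed form. They prove stability under the merging of states, and they leave open how the flows on discretized spaces relate to continuous WFR in the limit.

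Within one time interval, a discrete flow moves mass directly from its source state to its target state. To compare it with \eqref{eq:intro}, we therefore let both $N$ and the number $K$ of time intervals grow. Cell types need not resemble a numerical mesh, so we ask what can be achieved by \emph{any} choice of $N$ of them.

Earlier work on related limits assumes a regular geometry. For minimizing movements in the balanced Wasserstein distance on a cubic grid, Hraivoronska and Santambrogio \cite{HS} show that the mesh size must be small compared with the time step, and that the dynamics freezes on coarse grids. Continuous-time transport on graphs has been studied on regular finite volume meshes \cite{GKM}, periodic graphs \cite{GKMP}, and stationary random graphs \cite{GK}. These results do not rule out that an irregular or multiscale set of states performs much better. Statistical rates for unbalanced transport \cite{PII} concern sampling error, which is absent here.

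Our approach is closer to the theory of thin structures. Bouchitt\'e \cite{Bou} describes relaxed energies for structures of prescribed dimension, and Huang \cite{Huang} bounds the dimension of periodic media of maximal conductance. For fields with controlled divergence, Gennaioli and Rindler \cite{GR} treat concentration on sets of vanishing volume. De Philippis, Gennaioli, Pigati, and Rindler \cite{DGPR} treat sets of finite Hausdorff measure under a convex rank constraint. We need a bound for sequences about which only a number of atoms is known, and we prove one directly. The proof combines two known ideas: a conductivity becomes divergence free in its harmonic coordinates \cite{OZ}, and divergence-free positive tensors obey a determinant inequality \cite{Serre}.

We work on the flat torus $\T^d$ with exact snapshots of smooth positive populations. The cell types shrink to points and do not depend on the population. There are three groups of results.

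First, the number of states limits the available transport in integer steps. If $N=o(K^{m+1})$ with $m<d$, the discrete action asymptotically dominates, along a subsequence, a WFR action with a mobility $0\le a(x)\le I$ of trace $m$ (Theorem~\ref{thm:dimension}). Continuous WFR has mobility $I$, of trace $d$. For $m\ge1$, every such mobility occurs within any budget $N\gg K^m$ (Theorem~\ref{thm:attain}).

Second, we compute the cost of this restriction. For $1\le m\le d-1$ and a budget with $K^m\ll N\lesssim K^{m+1}$,
\[
\min_{\text{cell types}}\ \sup_{\text{populations}}\ \limsup\
\frac{\text{discrete action}}{\text{continuous action}}=\frac dm
\]
(Theorem~\ref{thm:distortion}). For all sufficiently small cell types and every $K$, the worst-case error in the growth rate is at least a multiple of $\min\{1,KN^{-1/d}\}$ (Theorem~\ref{thm:accuracy}). This lower bound increases when snapshots are added. On the other hand, an isotropic loss of mobility can be compensated by changing $\delta$. For designed cell types this lowers the requirement on $N$ for recovering growth rates from $N\gg K^d$ to $N\gg K$ (Corollary~\ref{cor:recalibrate}).

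Third, we give a necessary and sufficient condition on the cell types for the action and the growth rates to converge to those of \eqref{eq:intro} for all populations. Under this condition the reconstructed Markov trajectories converge as well (Theorem~\ref{thm:criterion}).

Section~\ref{sec:setting} sets up the two reconstruction problems. Sections~\ref{sec:dimension} and~\ref{sec:attain} contain the dimension bound and its converse. Section~\ref{sec:distortion} treats distortion and accuracy, Section~\ref{sec:consistency} treats consistency, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Continuous and discrete WFR reconstruction}\label{sec:setting}

This section defines both reconstructions and reduces each to a concave maximization at a single time. On $\T^d=\R^d/\Z^d$, we write $y-x$ for a shortest vector from $x$ to $y$. The symbol $\wto$ denotes weak convergence of measures.

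\subsection{Continuous WFR with a mobility}

A \emph{population} is a smooth positive function $\rho_t(x)$ on $[0,1]\times\T^d$, and we put $f_t=\partial_t\log\rho_t$. A \emph{datum} is a pair $(\rho,f)$ of functions of $x$ with $\rho>0$. It is \emph{$L$-bounded} if $L^{-1}\le\rho\le L$ and $|f|\le L$. A \emph{mobility} is a measurable field of symmetric matrices with $0\le a(x)\le I$. For an integer $0\le m\le d$, let $\cF_m$ be the set of mobilities with $\tr a=m$ almost everywhere. Define
\[
\cD_a(\phi)=\int\rho\bigl(2f\phi-\delta^{-2}\phi^2-\nabla\phi\cdot a\nabla\phi\bigr)\dd x,
\qquad
\cT_a(\rho,f)=\sup_{\phi\in C^\infty(\T^d)}\cD_a(\phi).
\]
Project $(\delta f,0)$ orthogonally, in $L^2(\rho\dd x;\R^{1+d})$, onto the closure of the set of pairs $(\phi/\delta,a^{1/2}\nabla\phi)$. This shows that maximizing sequences have a common limit $\phi_a(\rho,f)$ in $L^2$. It also shows that
\[
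\cT_a(\rho,f)=\min\Bigl\{\int\rho\,(|b|^2+\delta^2g^2)\dd x:\ \rho f+\nabla\cdot(\rho a^{1/2}b)=\rho g\Bigr\},
\]
with optimal growth rate $\delta^{-2}\phi_a$.

\begin{definition}[Continuous action and growth rate]
For a population $\rho$, set
\[
\cA_a(\rho)=\int_0^1\cT_a(\rho_t,f_t)\dd t,
\qquad
g^a_t=\delta^{-2}\phi_a(\rho_t,f_t).
\]
\end{definition}

The case $a=I$ is problem \eqref{eq:intro}. For a smooth datum, $\phi_I$ is the smooth solution of
\begin{equation}\label{eq:elliptic}
\delta^{-2}\rho\phi-\nabla\cdot(\rho\nabla\phi)=\rho f,
\end{equation}
and the WFR velocity is $\nabla\phi_I$. The case $a=0$ attributes every change to growth.

\subsection{Discrete WFR and its Markovian reconstruction}

Let $c(x,y)=-2\log\cos\min\{|x-y|/(2\delta),\pi/2\}$, so that $4\delta^2c(x,y)\ge|x-y|^2$. The entropy transport form of the distance is
\begin{equation}\label{eq:oet}
\WFR^2(\mu,\nu)=4\delta^2\min_{\gamma\ge0}\Bigl\{\int c\dd\gamma+\KL(\gamma_0|\mu)+\KL(\gamma_1|\nu)\Bigr\},
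\end{equation}
where $\gamma_0,\gamma_1$ are the marginals of the plan $\gamma$ and $\KL(\theta\mu|\mu)=\int(\theta\log\theta-\theta+1)\dd\mu$. By \cite{LMS}, $\WFR$ is a metric, it is at most $W_2$ for measures of equal mass, and $\WFR(\mu,\theta\mu)\le2\delta\|\sqrt\theta-1\|_{L^2(\mu)}$.

Suppose that $\mu$ and $\nu$ have the same finite support $\cX$. The first-order conditions for \eqref{eq:oet} \cite{LMS,YWZZ} give functions $u,v:\cX\to\R$ with
\begin{equation}\label{eq:kkt}
\gamma_0=e^{-u}\mu,\qquad \gamma_1=e^{-v}\nu,\qquad
u(x)+v(y)\le c(x,y),\ \text{ with equality if }\gamma_{xy}>0 .
\end{equation}
Substitution into \eqref{eq:oet} yields
\begin{equation}\label{eq:value}
\WFR^2(\mu,\nu)=4\delta^2\sum_{\cX}\bigl[(1-e^{-u})\mu+(1-e^{-v})\nu\bigr].
\end{equation}
The travelling Dirac of \cite{YWZZ} attached to a pair with $\gamma_{xy}>0$ has mass and progress
\[
M_{xy}(\vartheta)=\gamma_{xy}\bigl[(1-\vartheta)^2e^{u(x)}+2\vartheta(1-\vartheta)+\vartheta^2e^{v(y)}\bigr],
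\qquad
k_{xy}(\vartheta)=\frac{\int_0^\vartheta M_{xy}^{-1}}{\int_0^1M_{xy}^{-1}} .
\]
At the fraction $\vartheta$ of a time interval of length $\tau$, the measure flow, transition rates, and growth rates of \cite{YWZZ} are given by
\begin{equation}\label{eq:rates}
\begin{aligned}
p_t(x)&=\sum_y\bigl[M_{xy}(1-k_{xy})+M_{yx}k_{yx}\bigr],\\
p_t(x)q_t(x,y)&=\tau^{-1}M_{xy}\dot k_{xy}\qquad(y\ne x),\\
p_t(x)g_t(x)&=\tau^{-1}\sum_y\bigl[\dot M_{xy}(1-k_{xy})+\dot M_{yx}k_{yx}\bigr].
\end{aligned}
\end{equation}
Here dots are derivatives in $\vartheta$, and pairs not charged by $\gamma$ contribute zero. The flow $p_t$ solves the Kolmogorov forward equation with rates $q_t$ and source term $g_tp_t$.

\begin{definition}[Annotation and discrete action]
An \emph{annotation} is a Borel map $P$ from $\T^d$ onto a finite set $\cX\subset\T^d$ whose fibres, the \emph{cell types}, have positive volume. Its size, mesh, and volume measure are
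\[
N=|\cX|,\qquad h=\sup_x|P(x)-x|,\qquad \xi=P_\#\mathrm dx .
\]
Given a population and $K\ge1$, let $\tau=1/K$ and $\mu_l=P_\#(\rho_{l\tau}\dd x)$. The discrete action is
\[
\cA_{P,K}(\rho)=\frac1\tau\sum_{l=0}^{K-1}\WFR^2(\mu_l,\mu_{l+1}).
\]
On $[l\tau,(l+1)\tau)$, we define $p_t,q_t,g_t$ by \eqref{eq:rates} from any optimal plan for $(\mu_l,\mu_{l+1})$. A sequence $(P_n,K_n)$ is \emph{refining} if $h_n\to0$ and $K_n\to\infty$.
\end{definition}

The cell types may be disconnected and may have very different volumes. Along a sequence we write $\cA_n$, $g^n$, and so on. Growth rates are compared through $g_t(P(x))$, in the norm $\|\cdot\|_2$ of $L^2([0,1]\times\T^d)$.

\subsection{The discrete tangent problem}

For $\tau>0$, $x,y\in\cX$, and $\phi:\cX\to\R$, put
\[
V=\frac{y-x}\tau,\qquad D\phi=\frac{\phi(y)-\phi(x)}\tau,\qquad
H\phi(x)=\max_{y\in\cX}\bigl(2D\phi-|V|^2\bigr)\ge0 .
\]
The function $H\phi$ replaces $|\nabla\phi|^2$. Define
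\[
\cD_{P,\tau}(\phi)=\sum_{\cX}\xi\rho\bigl(2f\phi-\delta^{-2}\phi^2-H\phi\bigr),
\qquad
\cT_{P,\tau}(\rho,f)=\max_\phi\cD_{P,\tau}(\phi).
\]
Since $H$ is convex, there is a unique maximizer $\phi_{P,\tau}(\rho,f)$.

\begin{lemma}[Basic estimates]\label{lem:basic}
Let $\star$ denote either a mobility or a pair $(P,\tau)$, with integrals taken against $\mathrm dx$ or $\xi$, respectively. For $L$-bounded data, the following hold with $C=C(L,\delta)$.
\begin{enumerate}
\item[(a)] $\cT_\star-\cD_\star(\phi)\ge\delta^{-2}\int\rho|\phi-\phi_\star|^2$.
\item[(b)] A change of the datum by $\eps$ in the uniform norm changes $\cT_\star$ by at most $C\eps$, and changes $\phi_\star$ by at most $C\sqrt\eps$ in $L^2$.
\item[(c)] $\cT_\star(\rho,f)=2\int_0^1\bigl(\int\rho f\phi_\star(\rho,\lambda f)\bigr)\dd\lambda$.
\item[(d)] $|\phi_{P,\tau}|\le\delta^2L$ and $\sum\xi H\phi_{P,\tau}\le C$.
\end{enumerate}
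\end{lemma}

\begin{proof}
Part (a) is strong concavity. If $\cD_\star(\phi)\ge-1$, each of the three terms of $\cD_\star(\phi)$ is bounded by $C$. The change of datum then alters $\cD_\star(\phi)$ by at most $C\eps$, and (b) follows using (a). The convex function $\lambda\mapsto\cT_\star(\rho,\lambda f)$ vanishes at $0$ and has the subgradient $2\int\rho f\phi_\star(\rho,\lambda f)$, which gives (c). Truncating $\phi$ at $\pm\delta^2L$ does not increase $H\phi$ and does not decrease $2f\phi-\delta^{-2}\phi^2$. This completes (d).
\end{proof}

\begin{proposition}[One short step]\label{prop:step}
Let $(\rho,f)$ be an $L$-bounded datum on $\cX$, and let $\tau\le\tau_0(L,\delta)$. Let $\gamma$ be optimal between $\mu=\rho\xi$ and $\nu=(1+\tau f)\mu$. Define $\bar g$ and $\cE$ by
\[
\gamma_1-\gamma_0=\tau(f-\bar g)\mu,
\qquad
\cE=\sum\gamma|V|^2+\delta^2\sum\mu\bar g^2 .
\]
The following hold with constants depending only on $L$ and $\delta$.
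\begin{enumerate}
\item[(a)] Each of $\gamma_0,\gamma_1,p_t$ equals $(1+O(\tau))\mu$. Moreover, $p_t(x)q_t(x,y)=(1+O(\tau))\gamma_{xy}/\tau$ and $g_t=O(1)$.
\item[(b)] Both $\tau^{-2}\WFR^2(\mu,\nu)$ and $\cE$ equal $\cT_{P,\tau}(\rho,f)+O(\tau)$.
\item[(c)] Each of $g_t$, $\bar g$, $-2u/\tau$, $2v/\tau$ is within $O(\sqrt\tau)$ of $\delta^{-2}\phi_{P,\tau}(\rho,f)$ in $L^2(\xi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

We record three facts for later use. Since $\sum\gamma D\phi=\sum\mu(f-\bar g)\phi$, every $\phi$ satisfies
\begin{equation}\label{eq:identity}
\cE=\sum\mu\bigl(2f\phi-\delta^{-2}\phi^2\bigr)-\sum\gamma\bigl(2D\phi-|V|^2\bigr)+\delta^2\sum\mu\bigl(\bar g-\delta^{-2}\phi\bigr)^2 .
\end{equation}
Next, two consecutive snapshots of a population correspond to a datum within $O(h+\tau)$ of $(\rho_t,f_t)$, for every $t$ between them. Proposition~\ref{prop:step} and Lemma~\ref{lem:basic}(b) give
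\begin{equation}\label{eq:reduction}
\begin{gathered}
\cA_{P,K}(\rho)=\int_0^1\cT_{P,\tau}(\rho_t,f_t)\dd t+O(h+\tau),\\
\sup_t\|g_t-\delta^{-2}\phi_{P,\tau}(\rho_t,f_t)\|_{L^2(\xi)}^2=O(h+\tau).
\end{gathered}
\end{equation}
Finally, for a smooth function $\phi$ on $\T^d$,
\begin{equation}\label{eq:taylor}
2D\phi-|V|^2=|\nabla\phi(x)|^2-|V-\nabla\phi(x)|^2+O(\tau|V|^2),
\end{equation}
and the left side is negative if $|V|>2\|\nabla\phi\|_\infty$. Hence $H\phi\le|\nabla\phi|^2+O(\tau)$. For smooth data it follows that
\begin{equation}\label{eq:easy}
\cD_{P,\tau}(\phi)\ge\cD_I(\phi)-O(h+\tau),
\qquad
\cT_{P,\tau}\ge\cT_I-O(h+\tau).
\end{equation}

\section{A dimension bound for arbitrary annotations}\label{sec:dimension}

We now improve \eqref{eq:easy} when there are few states. The idea is to smooth $\xi$ at a scale $\sigma$ somewhat larger than $\tau$ and to regard the result as a conductivity. We show that its harmonic coordinates have, asymptotically, a Jacobian of rank at most $m$.

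\subsection{Harmonic coordinates}

Let $G_\sigma$ be convolution with the Gaussian of covariance $\sigma^2I$. We use the solvability of the periodic Monge--Amp\`ere equation \cite{Li,CE}: for every smooth positive probability density $\beta$ on $\T^r$, there is a smooth $U:\T^r\to\R$ with
\begin{equation}\label{eq:MA}
I+\nabla^2U>0,\qquad\det(I+\nabla^2U)=\beta .
\end{equation}
Periodicity and $\partial_{\alpha\alpha}U>-1$ imply $|\partial_\alpha U|\le1$.

\begin{lemma}[Trace bound]\label{lem:corrector}
Let $0\le m\le d-1$. Let $\xi_n\wto\mathrm dx$ be probability measures supported on $N_n$ points, and let $\sigma_n>0$ satisfy $N_n\sigma_n^{m+1}\to0$. Let $w_n\ge G_{\sigma_n}\xi_n$ be smooth functions with $\int w_n\to1$. Then there are smooth maps $\chi_n:\T^d\to\R^d$ and a mobility $a$ with $\tr a\le m$ such that, along a subsequence,
\[
\int w_n|\chi_n|^2\to0,\qquad w_nF_nF_n^T\dd x\wto a\dd x .
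\]
Here $F_n$ is the matrix with rows $e_\alpha+\nabla\chi_n^\alpha$.
\end{lemma}

\begin{proof}
We omit the index $n$. Put $r=m+1$, $\eps=N^{1/r}\sigma\to0$, and $\Lambda=\eps^{-1/3}$. Note that $\|w-G_\sigma\xi\|_{L^1}\to0$ and $w\dd x\wto\mathrm dx$. Let $\chi^\alpha$ minimize $\int w(|e_\alpha+\nabla\chi^\alpha|^2+\Lambda^2|\chi^\alpha|^2)$. Since $w$ is smooth and positive, $\chi^\alpha$ is smooth, and
\begin{equation}\label{eq:corrector}
\nabla\cdot\bigl(w(e_\alpha+\nabla\chi^\alpha)\bigr)=\Lambda^2w\chi^\alpha,
\qquad
\int w\bigl(|F|^2+\Lambda^2|\chi|^2\bigr)\le d\int w\le2d
\end{equation}
for large $n$, where $|F|$ is the Frobenius norm. This gives the first limit. Let $\Phi(x)=x+\chi(x)$. Fix a set $A$ of $r$ indices. The components $(\Phi^\alpha)_{\alpha\in A}$ define a map $\Psi:\T^d\to\T^r$. Let $S_A$ be the principal submatrix of $FF^T$ indexed by $A$.

\emph{Step 1: $\Psi$ sends most of the mass into a small set.}
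Lift $\Phi$ and the atoms of $\xi$ to $\R^d$. Let $Z$ be a standard Gaussian vector and $\bar\Phi_x=\mathbb E\Phi(x+\sigma Z)$. The Gaussian Poincar\'e inequality gives
\[
\sum_x\xi(x)\,\mathbb E|\Phi(x+\sigma Z)-\bar\Phi_x|^2\le\sigma^2\int|F|^2G_\sigma\xi\le2d\sigma^2 .
\]
Let $E\subset\T^r$ be the union of the closed balls of radius $\Lambda\sigma$ about the $N$ points $(\bar\Phi_x^\alpha)_{\alpha\in A}$. By Chebyshev's inequality,
\begin{equation}\label{eq:smallset}
\int_{\{\Psi\notin E\}}w\le\frac{2d}{\Lambda^2}+\|w-G_\sigma\xi\|_{L^1}\to0,
\qquad\text{while}\quad |E|\le(2\Lambda\eps)^r .
\end{equation}

\emph{Step 2: the determinant of $S_A$ is small.}
This step adapts the proof of Serre's inequality \cite{Serre}. Choose a smooth positive probability density $\beta$ on $\T^r$ with $\beta\ge\frac12(2\Lambda\eps)^{-r}$ on $E$, and let $U$ solve \eqref{eq:MA}. Test the equation for $\chi^\alpha$ with $(\partial_\alpha U)\circ\Psi$ and sum over $\alpha\in A$. This gives
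\[
\int w\tr\bigl(S_A(I+\nabla^2U(\Psi))\bigr)
=\int w\tr S_A-\Lambda^2\sum_{\alpha\in A}\int w\chi^\alpha\,\partial_\alpha U(\Psi)\le C\Lambda ,
\]
where we used \eqref{eq:corrector}. By the arithmetic--geometric mean inequality, the trace on the left is at least $r(\beta(\Psi)\det S_A)^{1/r}$. Therefore
\begin{equation}\label{eq:smalldet}
\int_{\{\Psi\in E\}}w\,(\det S_A)^{1/r}\le C\Lambda^2\eps=C\eps^{1/3}.
\end{equation}

\emph{Step 3: $F$ has asymptotic rank at most $m$.}
Let $\varsigma_1\ge\dots\ge\varsigma_d$ be the singular values of $F$. The sum of $\det S_A$ over all $A$ is the $r$th elementary symmetric function of the $\varsigma_i^2$, so it is at least $\varsigma_r^{2r}$. By \eqref{eq:smallset} and \eqref{eq:smalldet}, $\int_{\{\varsigma_r>\theta\}}w\to0$ for every $\theta>0$. Since $\int w\varsigma_r^2\le2d$, we get $\int w\varsigma_r\to0$. Moreover, pointwise,
\begin{equation}\label{eq:pointwise}
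2\tr F-|F|^2\le\sum_i(2\varsigma_i-\varsigma_i^2)\le m+2d\,\varsigma_r .
\end{equation}

\emph{Step 4: passage to the limit.}
Take a subsequence along which $wFF^T\dd x$ converges to a positive semidefinite matrix measure. Let $e\in\R^d$, and let $\eta\ge0$ be smooth. We have $F^Te=e+\nabla(e\cdot\chi)$. Testing the equation for $e\cdot\chi$ with $\eta\,e\cdot\chi$ gives
\[
\int w\eta\,F^Te\cdot(F^Te-e)
=-\int w\,(e\cdot\chi)\,F^Te\cdot\nabla\eta-\Lambda^2\int w\eta\,(e\cdot\chi)^2\le o(1).
\]
Consequently,
\[
\int w\eta|F^Te|^2\le\int w\eta\bigl(2e\cdot F^Te-|F^Te|^2\bigr)+o(1).
\]
The last bracket is at most $|e|^2$, so the limit measure is $a\dd x$ with $0\le a\le I$. Summing the same inequality over $e=e_1,\dots,e_d$ and using \eqref{eq:pointwise} gives $\int\eta\tr a\le m\int\eta$.
\end{proof}

\subsection{The lower bound for the action}

\begin{theorem}[Dimension bound]\label{thm:dimension}
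Let $0\le m\le d-1$. Let $P_n$ be annotations and $\tau_n>0$ step sizes with $h_n\to0$ and $N_n\tau_n^{m+1}\to0$. There are a subsequence and a mobility $a\in\cF_m$ such that
\[
\liminf_n\cT_{P_n,\tau_n}(\rho,f)\ge\cT_a(\rho,f)\quad\text{for every smooth datum.}
\]
In particular, every refining sequence with $N_n=o(K_n^{m+1})$ has a subsequence such that, for some $a\in\cF_m$,
\[
\liminf_n\cA_n(\rho)\ge\cA_a(\rho)\quad\text{for every population }\rho.
\]
\end{theorem}

\begin{proof}
Choose $\sigma_n$ with $\tau_n/\sigma_n\to0$ and $N_n\sigma_n^{m+1}\to0$, and write $G=G_{\sigma_n}$. Let $(\rho^i,f^i)_{i\ge1}$ be smooth data that are dense in the uniform norm. For fixed $i$ and large $n$, let $\gamma$ be the plan of Proposition~\ref{prop:step} for the $i$th datum. Spread it along segments:
\[
\pi^i_n=\sum_{x,y}\gamma_{xy}\int_0^1\delta_{x+\vartheta(y-x)}\dd\vartheta .
\]
We have $\|G\delta_x-G\delta_{x'}\|_{L^1}\le|x-x'|/\sigma_n$. Proposition~\ref{prop:step} gives $\sum\gamma|y-x|\le C_i\tau_n$ and $\gamma_0=(1+O(\tau_n))\rho^i\xi_n$. Hence
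\[
\|G\pi_n^i-\rho^iG\xi_n\|_{L^1}\le C_i(\tau_n/\sigma_n+\tau_n+\sigma_n)\to0 .
\]
If $i_n\to\infty$ slowly enough, there are therefore smooth functions $w_n$ with
\[
w_n\ge G\xi_n,\qquad \rho^iw_n\ge G\pi^i_n\quad(i\le i_n),\qquad\int w_n\to1 .
\]
Apply Lemma~\ref{lem:corrector} to these weights.

Fix $i$ and a smooth $\phi$. Put $\varphi_n=\phi+\chi_n\cdot\nabla\phi$ and $\psi_n=G\varphi_n$. By Jensen's inequality,
\[
\|\psi_n-\phi\|_{L^2(\xi_n)}\le C\|\chi_n\|_{L^2(w_n)}+C\sigma_n\to0 .
\]
The difference $D\psi_n$ is the average of $V\cdot\nabla\psi_n$ along the segment from $x$ to $y$, and $|\nabla\psi_n|^2\le G|\nabla\varphi_n|^2$. Thus
\[
\sum\gamma\bigl(2D\psi_n-|V|^2\bigr)\le\int|\nabla\psi_n|^2\dd\pi_n^i\le\int\rho^iw_n|\nabla\varphi_n|^2 .
\]
Since $\nabla\varphi_n=F_n^T\nabla\phi+(\nabla^2\phi)\chi_n$, the right side tends to $\int\rho^i\,\nabla\phi\cdot a\nabla\phi$. Inserting $\psi_n$ into \eqref{eq:identity} and using Proposition~\ref{prop:step}(b), we obtain $\liminf\cT_{P_n,\tau_n}(\rho^i,f^i)\ge\cD_a(\phi)$.

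Take the supremum over $\phi$, and extend to all smooth data by Lemma~\ref{lem:basic}(b). Replacing $a$ by $a+\frac{m-\tr a}{d-\tr a}(I-a)$ makes the trace equal to $m$ and does not increase $\cT_a$. The statement on actions follows from \eqref{eq:reduction} and Fatou's lemma.
\end{proof}

\section{Attainable mobilities}\label{sec:attain}

We next show that neither the set $\cF_m$ nor the exponent in Theorem~\ref{thm:dimension} can be improved.

\begin{theorem}[Attainment]\label{thm:attain}
Let $1\le m\le d$ and $a\in\cF_m$. Let $K_n\to\infty$, and let the budgets $\bar N_n$ satisfy $\bar N_n/K_n^m\to\infty$. There is a refining sequence $(P_n,K_n)$, with $N_n\le\bar N_n$ for large $n$, such that for every population
\[
\cA_n(\rho)\to\cA_a(\rho),\qquad\|g^n\circ P_n-g^a\|_2\to0 .
\]
For $a=\frac mdI$, each state can be taken to be the Lebesgue centroid of its cell type.
\end{theorem}

\begin{proof}
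See Appendix~\ref{app:attain}.
\end{proof}

\begin{remark}[The construction]
The states lie on finitely many families of parallel $m$-dimensional sheets. Within a sheet their spacing is $o(\tau)$, while the distance between sheets tends to zero arbitrarily slowly. Superposing thin sheets is a classical device for composites; see \cite{Bou,Huang}. Here one must also show that different families exchange mass at negligible cost through jumps of length $O(\tau)$. The resulting cell types are interlaced and generally not convex.
\end{remark}

\section{Optimal distortion and accuracy}\label{sec:distortion}

The dimension bound can be tested on plane waves. For $\omega\in\{2\pi,4\pi,\dots\}$, let $\cW_\omega$ consist of the $2d$ functions $\cos(\omega x_i)$ and $\sin(\omega x_i)$. For $f\in\cW_\omega$,
\[
\phi_I(1,f)=\frac f{\delta^{-2}+\omega^2},\qquad\cT_I(1,f)=\frac1{2(\delta^{-2}+\omega^2)} .
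\]

\begin{lemma}[A poorly resolved wave]\label{lem:wave}
Let $0\le m\le d-1$, and fix $\omega$ and $\eps>0$. There is $\eps_0>0$ such that $h\le\eps_0$ and $N\tau^{m+1}\le\eps_0$ imply
\[
\max_{f\in\cW_\omega}\cT_{P,\tau}(1,f)\ge\frac1{2(\delta^{-2}+\omega^2m/d)}-\eps .
\]
\end{lemma}

\begin{proof}
Otherwise Theorem~\ref{thm:dimension} applies to a sequence of counterexamples and yields some $a\in\cF_m$. The sum of $\int\nabla f\cdot a\nabla f$ over $\cW_\omega$ is $\omega^2m$, so one term is at most $\omega^2m/(2d)$. For that $f$,
\[
\cT_a(1,f)\ge\max_\lambda\cD_a(\lambda f)\ge\tfrac12(\delta^{-2}+\omega^2m/d)^{-1},
\]
a contradiction.
\end{proof}

Consider the slow population $\rho_t=e^{stf}$, where $s>0$ is small and $f$ is an element of $\cW_\omega$ multiplied by a number in $[0,1]$. Its consecutive snapshots fit Proposition~\ref{prop:step} with step $s\tau$ and with a datum within $O(s+h)$ of $(1,f)$. Hence, uniformly in $K\ge1$ and $t$,
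\begin{equation}\label{eq:slow}
\begin{aligned}
s^{-2}\cA_{P,K}(\rho)&=\cT_{P,s\tau}(1,f)+O(s+h),&
\|g_t/s-\delta^{-2}\phi_{P,s\tau}(1,f)\|^2_{L^2(\xi)}&=O(s+h),\\
s^{-2}\cA_I(\rho)&=\cT_I(1,f)+O(s),&
\|g^I_t/s-\delta^{-2}\phi_I(1,f)\|^2_{L^2}&=O(s).
\end{aligned}
\end{equation}
The constants depend only on $d$, $\delta$, and $\omega$.

\subsection{Distortion of the action}

By \eqref{eq:reduction} and \eqref{eq:easy}, every refining sequence satisfies $\liminf\cA_n\ge\cA_I$. We define its \emph{distortion} as
\[
\mathrm{Dist}=\sup_{\rho:\ \cA_I(\rho)>0}\ \limsup_n\frac{\cA_n(\rho)}{\cA_I(\rho)} .
\]

\begin{theorem}[Optimal distortion]\label{thm:distortion}
Let $0\le m\le d-1$. Every refining sequence with $N_n=O(K_n^{m+1})$ has $\mathrm{Dist}\ge d/m$, where $d/0=\infty$. Suppose that $m\ge1$, $K_n\to\infty$, $\bar N_n/K_n^m\to\infty$, and $\bar N_n=O(K_n^{m+1})$. Then the least distortion among refining sequences with $N_n\le\bar N_n$ for large $n$ is exactly $d/m$.
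\end{theorem}

\begin{proof}
Fix $\omega$ and $\eps$. If $s$ is small, Lemma~\ref{lem:wave} applies to $(P_n,s\tau_n)$ for all large $n$, and the same $f\in\cW_\omega$ works for infinitely many $n$. By \eqref{eq:slow},
\[
\mathrm{Dist}\ge\frac{\frac12(\delta^{-2}+\omega^2m/d)^{-1}-\eps-Cs}{\frac12(\delta^{-2}+\omega^2)^{-1}+Cs}.
\]
Let $s\to0$, then $\eps\to0$, and then $\omega\to\infty$. For the converse, apply Theorem~\ref{thm:attain} with $a=\frac mdI$. Since $\cD_a(\frac dm\phi)\le\frac dm\cD_I(\phi)$, we have $\cA_a\le\frac dm\cA_I$.
\end{proof}

\begin{remark}[Polynomial budgets]
With a budget of $K^\alpha$ states, the optimal distortion is infinite for $0<\alpha\le1$, equals $d/(\lceil\alpha\rceil-1)$ for $1<\alpha\le d$, and equals $1$ for $\alpha>d$. Raising $\alpha$ between two consecutive integers does not improve it.
\end{remark}

\subsection{Accuracy of the growth rate}

\begin{theorem}[Error bounds]\label{thm:accuracy}
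\leavevmode
\begin{enumerate}
\item[(a)] There are $c_0,h_0>0$, depending only on $d$ and $\delta$, with the following property. For every annotation with $h\le h_0$ and every $K\ge1$, some population $e^{stf}$ with $0<s\le1$ and $f\in\cW_{2\pi}$ satisfies
\[
\|g\circ P-g^I\|_2\ge c_0\min\{1,KN^{-1/d}\}.
\]
\item[(b)] For every population there is $C$ such that, for every annotation and every $K\ge C$,
\[
|\cA_{P,K}(\rho)-\cA_I(\rho)|+\|g\circ P-g^I\|_2^2\le C\bigl(K^{-1}+K^2h^2\bigr).
\]
A single $C$ works for all the populations in (a).
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app:upper}. For (a), use Lemma~\ref{lem:wave} with $m=d-1$ and $\omega=2\pi$. It gives $\eps_0,c_1>0$ such that, whenever $h\le\eps_0$ and $N(s\tau)^d\le\eps_0$, some $f\in\cW_{2\pi}$ has
\[
\cT_{P,s\tau}(1,f)\ge\cT_I(1,f)+c_1 .
\]
Take $s=\min\{s_0,\eps_0^{1/d}KN^{-1/d}\}$, where $s_0$ is a small constant. If $h_0$ is small, Lemma~\ref{lem:basic}(c) yields $\lambda\in(0,1]$ with
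\[
\|\phi_{P,s\tau}(1,\lambda f)\circ P-\phi_I(1,\lambda f)\|_{L^2}\ge c_1/4 .
\]
By \eqref{eq:slow}, the error for the population $e^{st\lambda f}$ is at least $s(\delta^{-2}c_1/4-C\sqrt{s_0+h_0})$. Choosing $s_0$ and $h_0$ small proves (a).
\end{proof}

A cubic grid has $h=\frac12\sqrt d\,N^{-1/d}$. For large $K$ and $K^d\le N\le K^{3d/2}$, its worst-case error over these waves is therefore of order $KN^{-1/d}$. No annotation of the same size with $h\le h_0$ does better by more than a constant factor.

\subsection{Recalibration of the growth penalty}

So far the discrete and continuous problems have used the same penalty. We now keep the targets $\cA_I$ and $g^I$ at the penalty $\delta$, and run the discrete reconstruction with a fixed penalty $\delta'$.

\begin{corollary}[A linear threshold]\label{cor:recalibrate}
If $K_n\to\infty$ and $\bar N_n/K_n\to\infty$, there is a refining sequence with $N_n\le\bar N_n$ for large $n$ such that, with $\delta'=\delta\sqrt d$,
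\[
\|g^n\circ P_n-g^I\|_2\to0,\qquad d^{-1}\cA_n(\rho)\to\cA_I(\rho)
\]
for every population. For a refining sequence with $N_n=O(K_n)$ and any fixed $\delta'>0$, the first convergence fails for some population.
\end{corollary}

\begin{proof}
Primes indicate the penalty $\delta'$. For $a=I/d$ and $\delta'=\delta\sqrt d$, we have $\cD'_a(d\phi)=d\,\cD_I(\phi)$. Hence $\cT'_a=d\,\cT_I$ and $(\delta')^{-2}\phi'_a=\delta^{-2}\phi_I$. The first claim follows from Theorem~\ref{thm:attain} with $m=1$.

Now let $N_n=O(K_n)$, and fix $\eps>0$. For small $s$, Lemma~\ref{lem:wave} with $m=0$ gives $f\in\cW_{2\pi}$ such that $\cT'_{P_n,s\tau_n}(1,f)\ge(\delta')^2/2-\eps$ for infinitely many $n$. Because $H\ge0$,
\[
\cT'_{P_n,s\tau_n}(1,f)\le(\delta')^2\sum\xi_n\Bigl[f^2-\bigl(f-(\delta')^{-2}\phi'_{P_n,s\tau_n}\bigr)^2\Bigr].
\]
By \eqref{eq:slow}, for these $n$ and the population $e^{stf}$, the function $g^n\circ P_n/s$ is within $O(\sqrt{\eps+s+h_n})$ of $f$. However, $g^I/s$ is within $O(\sqrt s)$ of $f/(1+4\pi^2\delta^2)$. Taking $\eps$ and $s$ small proves the second claim.
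\end{proof}

\section{Continuum consistency}\label{sec:consistency}

We return to a common penalty $\delta$. Whether continuous WFR is recovered can be read off from the volume measures alone. For $e\in\R^d$, let $\xi_n^e$ be the translate of $\xi_n$ by $\tau_ne$.

\begin{theorem}[Characterization of consistent annotations]\label{thm:criterion}
For a refining sequence, the following are equivalent.
\begin{enumerate}
\item[(i)] $\WFR(\xi_n,\xi_n^e)=o(\tau_n)$ for every $e\in\R^d$.
\item[(ii)] $\cA_n(\rho)\to\cA_I(\rho)$ for every population.
\item[(iii)] $\|g^n\circ P_n-g^I\|_2\to0$ for every population.
\end{enumerate}
These conditions imply $N_n/K_n^d\to\infty$. They also imply that, for every population,
\[
\mathbb E\sup_{0\le t\le1}|x^n_t-\bar x^n_t|\to0 .
\]
Here $x^n_t$ is the Markov chain with rates $q^n_t$ and initial law proportional to $\mu_0$, and $\bar x^n_t$ is the integral curve of the WFR velocity $\nabla\phi_I(\rho_t,f_t)$ that starts at $x^n_0$.
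\end{theorem}

\begin{proof}
See Appendix~\ref{app:criterion}.
\end{proof}

Lebesgue measure is translation invariant, so $\WFR(\xi_n,\xi_n^e)\le2W_2(\xi_n,\mathrm dx)\le2h_n$. Condition (i) thus holds for any cell types with $K_nh_n\to0$. In particular, it holds for cubic grids with $N_n/K_n^d\to\infty$.

\section{Conclusion}\label{sec:conclusion}

For smooth positive populations on the torus, we have determined which refining annotations recover continuous WFR, and the least distortion of the action within a polynomial budget of states. With an unchanged growth penalty, consistency requires $N\gg K^d$, and below this threshold the best distortion changes only at integer powers of $K$. With designed cell types and a rescaled penalty, the threshold for the growth rates becomes $N\gg K$.

The worst-case statements concern annotations fixed before the population is chosen, as with a reference atlas. They do not exclude better performance when the cell types or their positions are adapted to a single population. Sampling noise, populations that vanish somewhere, and entropic regularization of the plans are not covered and remain to be studied.

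\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

\emph{Bounds on the potentials.}
By \eqref{eq:kkt}, $z:=-u-v\ge0$. Let $y$ maximize $u$. If $\gamma_{xy}>0$, then $u(x)=c(x,y)-v(y)\ge c(x,y)+u(y)$, which forces $x=y$ and $v(y)=-u(y)$. Such an $x$ exists because $\gamma_1(y)>0$. Therefore
\[
e^{u(y)}\nu(y)=\gamma_1(y)=\gamma_{yy}\le\gamma_0(y)=e^{-u(y)}\mu(y),
\]
so $\max u\le C\tau$. By symmetry, $\max v\le C\tau$. Every $x$ has a partner $y$ with $u(x)=c(x,y)-v(y)\ge-C\tau$, and the same argument applies to $v$. Hence $u,v=O(\tau)$ and
\begin{equation}\label{eq:gbar}
\bar g=\frac{v-u}\tau+O(\tau)=-\frac{2u+z}\tau+O(\tau)=\frac{2v+z}\tau+O(\tau).
\end{equation}
On charged pairs we have $M_{xy}=(1+O(\tau))\gamma_{xy}$, $\dot k_{xy}=1+O(\tau)$, and
\begin{equation}\label{eq:pairgrowth}
\frac{\dot M_{xy}}{\tau M_{xy}}=\frac2\tau\bigl[\vartheta v(y)-(1-\vartheta)u(x)\bigr]+O(\tau).
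\end{equation}
Part (a) follows from \eqref{eq:kkt} and \eqref{eq:rates}.

\emph{Lower bounds.}
The two entropies in \eqref{eq:oet} add up to $\frac12\sum\mu(u^2+v^2)+O(\tau^3)$. Since $(v-u)^2\le2(u^2+v^2)$, this gives $\tau^{-2}\WFR^2\ge\cE-C\tau$. Now insert $\phi_{P,\tau}$ into \eqref{eq:identity}. Using $\gamma_0\le(1+C\tau)\mu$ and Lemma~\ref{lem:basic}(d), we get
\begin{equation}\label{eq:chain}
\tau^{-2}\WFR^2+C\tau\ge\cE\ge\cT_{P,\tau}+\delta^2\sum\mu\bigl(\bar g-\delta^{-2}\phi_{P,\tau}\bigr)^2-C\tau .
\end{equation}

\emph{Upper bound.}
Put $\psi=2\delta^2v/\tau=O(1)$ and $\tilde H=4\delta^2z/\tau^2$. In \eqref{eq:value}, use $e^{-u}\ge e^v(1+z)$ and $e^v+e^{-v}\ge2+v^2$. This gives
\begin{equation}\label{eq:upperstep}
0\le\tau^{-2}\WFR^2\le\sum\mu\bigl[2f\psi-\delta^{-2}\psi^2-(1-C\tau)\tilde H\bigr]+C\tau .
\end{equation}
In particular, $\sum\mu z\le C\tau^2$ and $\sum\gamma c\le C\tau^2$. By \eqref{eq:kkt},
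\[
2D\psi\le4\delta^2\tau^{-2}c(x,y)+\tilde H(x).
\]
If $2D\psi>|V|^2$, then $|x-y|^2\le C\tau$, and so $4\delta^2c(x,y)\le(1+C_1\tau)|x-y|^2$. It follows that $\psi_1=\psi/(1+C_1\tau)$ satisfies $H\psi_1\le\tilde H$. Thus \eqref{eq:upperstep} gives
\[
\tau^{-2}\WFR^2\le\cD_{P,\tau}(\psi_1)+C\tau\le\cT_{P,\tau}+C\tau .
\]
Together with \eqref{eq:chain}, this proves (b), and it proves (c) for $\bar g$.

\emph{The other growth rates.}
By \eqref{eq:gbar}, both $-2u/\tau$ and $2v/\tau$ are within $O(\tau)$ of $\bar g$ in $L^1(\xi)$. On a charged pair, $u(x)+v(y)=c(x,y)$. The quantity \eqref{eq:pairgrowth} therefore differs from each of $\bar g(x)$ and $\bar g(y)$ by at most $C\tau^{-1}(c(x,y)+z(x)+z(y))+C\tau$. By \eqref{eq:rates}, $g_t$ is a weighted average of these quantities, so
\[
\sum p_t|g_t-\bar g|\le C\tau^{-1}\sum\gamma_{xy}\bigl(c(x,y)+z(x)+z(y)\bigr)+C\tau\le C\tau .
\]
All four functions in (c) are bounded, so these $L^1$ estimates give (c).\qed

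\subsection{Proof of Theorem~\ref{thm:attain}}\label{app:attain}

We say that a refining sequence \emph{realizes} $a$ if, for every smooth datum,
\begin{itemize}
\item[(U)] $\limsup\cT_n\le\cT_a$;
\item[(R)] $\liminf\cD_n(\phi)\ge\cD_a(\phi)$ for all $\phi$ in a $C^1$-dense set of smooth functions.
\end{itemize}
In that case $\cT_n\to\cT_a$. If $\phi$ belongs to the dense set and $\cD_a(\phi)\ge\cT_a-\eps$, then by Lemma~\ref{lem:basic}(a) both $\phi_a$ and $\phi_{P_n,\tau_n}\circ P_n$ lie within $C\sqrt\eps+o(1)$ of $\phi$ in $L^2$. Thus $\phi_{P_n,\tau_n}\circ P_n\to\phi_a$. By \eqref{eq:reduction} and dominated convergence, a sequence that realizes $a$ has both limits claimed in the theorem. The following lemma is our tool for (U).

\begin{lemma}[Free directions]\label{lem:free}
Let $\tau_n\to0$, let $\zeta_n\wto\mathrm dx$ be measures on $\cX_n$, and let $\Pi$ be the orthogonal projection onto a subspace $W$. Suppose that for each $e\in W$ there are plans $\gamma^n$ on $\cX_n^2$ with
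\begin{equation}\label{eq:free}
\|\gamma^n_0-\zeta_n\|_1+\|\gamma^n_1-\zeta_n\|_1=o(\tau_n),
\qquad
\sum\gamma^n|V-e|^2\to0 .
\end{equation}
Let $\phi_n$ be uniformly bounded, with $\phi_n\zeta_n\wto\phi\dd x$ and $(H\phi_n)\zeta_n\wto\mathfrak h$. Then $\Pi\nabla\phi\in L^2$ and $\mathfrak h\ge|\Pi\nabla\phi|^2\dd x$.
\end{lemma}

\begin{proof}
After removing mass $o(\tau_n)$, we may assume that $\gamma^n_0\le\zeta_n$. For smooth $\eta\ge0$,
\[
\sum\zeta_n\eta H\phi_n\ge\sum\gamma^n\bigl[2D(\eta\phi_n)-2\phi_n(y)D\eta-\eta(x)|V|^2\bigr].
\]
The first term tends to zero by \eqref{eq:free}, and $D\eta=e\cdot\nabla\eta(y)+O(|V-e|+\tau_n)$. In the limit,
\[
2\partial_e\phi\le\mathfrak h+|e|^2\dd x
\]
as distributions. Hence $\partial_e\phi$ is a measure. Replacing $e$ by $\lambda e$ and letting $\lambda\to\pm\infty$ shows that its singular part vanishes. Maximizing over a countable dense set of $e\in W$ gives the claim.
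\end{proof}

\emph{Step 1: construction for elementary mobilities.}
Let $B_1,\dots,B_J$ be sets of $m$ linearly independent integer vectors, and let $\Pi_j$ project onto $W_j=\operatorname{span}B_j$. Assume that consecutive sets share at least $m-1$ vectors and that the $W_j$ together span $\R^d$. We call $a=\sum_j\lambda_j(x)\Pi_j$ \emph{elementary} if the $\lambda_j$ are continuous and positive with sum $1$. The mobility $\frac mdI$ is elementary: take $\lambda_j=1/d$ and the cyclic sets $B_j=\{e_j,\dots,e_{j+m-1}\}$, with indices modulo $d$.

Choose integers $\kappa_n\to\infty$ with $\kappa_n=o(K_n)$ and $J\kappa_n^dK_n^m\le\bar N_n$ for large $n$. Omitting $n$, define finite subgroups of $\T^d$ by
\[
\Gamma_j=\kappa^{-1}\Bigl(\Z^d+\tau\sum_{b\in B_j}\Z b\Bigr)\Big/\Z^d,
\qquad|\Gamma_j|\le\kappa^dK^m .
\]
Let $\zeta^j$ be the uniform probability measure on $\Gamma_j$. The Voronoi cells of $\Gamma_j$ have volume $1/|\Gamma_j|$, have diameter at most $\sqrt d/\kappa$, and are symmetric about their centres. Partition $\T^d$ into Borel sets $A_1,\dots,A_J$ such that $|A_j\cap Q|=\int_Q\lambda_j$ for every cell $Q$ of the common refinement of the $J$ Voronoi partitions. On $A_j$, let $P$ be the nearest point map to $\Gamma_j$. Then
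\[
N\le\bar N,\qquad h\le\sqrt d/\kappa,\qquad\xi=\sum_j(\lambda_j+o(1))\zeta^j,
\]
with a uniform $o(1)$. If the $\lambda_j$ are constant, Lyapunov's convexity theorem lets us also give $A_j\cap Q$ the same centroid as $Q$. Each state is then the centroid of its cell type.

\emph{Step 2: property (R).}
Fix a smooth $\phi$. Only states $y$ with $|y-x|\le C\tau$ matter in $H\phi(x)$. Multiplication by $\kappa$ maps $\Gamma_j$ into the closed subtorus $T_j=(W_j+\Z^d)/\Z^d$, and the image of $\zeta^j$ converges to the Haar measure of $T_j$.

Let $x\in\Gamma_j$ and $y\in\Gamma_{j'}$ with $|y-x|\le C\tau$. Then $\kappa x$ is within $C\kappa\tau=o(1)$ of $T_{j'}$. If $W_{j'}\ne W_j$, the closed set $T_j\cap T_{j'}$ is Haar null in $T_j$, so this happens only for a set of $x$ of $\zeta^j$-measure $o(1)$. If $W_{j'}=W_j$, then $\kappa(y-x)$ is a vector of length $o(1)$ in $W_j+\Z^d$, so it lies in $W_j$. By \eqref{eq:taylor}, $H\phi\le|\Pi_j\nabla\phi|^2+O(\tau)$ outside a set of $\zeta^j$-measure $o(1)$. Since $H\phi$ is bounded, (R) follows.

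\emph{Step 3: property (U).}
Let $\phi_n=\phi_{P_n,\tau_n}$. By Lemma~\ref{lem:basic}(d), $\phi_n$ and $\sum\zeta^jH\phi_n$ are bounded. Pass to a subsequence that attains $\limsup\cT_n$ and along which $\phi_n\zeta^j\wto\phi^j\dd x$ and $(H\phi_n)\zeta^j\wto\mathfrak h^j$ for each $j$. Every $e\in W_j$ is a limit of vectors $e^{(n)}\in\kappa^{-1}\sum_{b\in B_j}\Z b$, and translation by $\tau e^{(n)}$ preserves $\zeta^j$. Lemma~\ref{lem:free} gives $\mathfrak h^j\ge|\Pi_j\nabla\phi^j|^2\dd x$.

We claim that $\phi^j=\phi^{j+1}$. Write $B_j=B\cup\{b\}$ and $B_{j+1}=B\cup\{b'\}$, and let $\Gamma$ be the group built from $B$ in the same way. For $o\in\Gamma$ and $0\le i<K$, put
\[
x_i=o+i\tau b/\kappa,\qquad x_i'=o+i\tau b'/\kappa .
\]
If $(o,i)$ is uniformly distributed, these points have laws $\zeta^j$ and $\zeta^{j+1}$, and $|x_i-x'_i|\le C/\kappa$. By the definition of $H$, states at distance $O(\tau)$ satisfy
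\[
|\phi_n(x)-\phi_n(y)|\le\tau\bigl(C+H\phi_n(x)+H\phi_n(y)\bigr).
\]
Let $i_0$ be the remainder of $i$ modulo $\kappa$. The path $x_i,x_{i-\kappa},\dots,x_{i_0},x'_{i_0},x'_{i_0+\kappa},\dots,x'_i$ has steps of length $O(\tau)$. Therefore
\[
|\phi_n(x_i)-\phi_n(x_i')|\le2\tau\sum_{\substack{0\le l<K\\ l\equiv i\ (\mathrm{mod}\ \kappa)}}\bigl(C+H\phi_n(x_l)+H\phi_n(x'_l)\bigr).
\]
Each residue class has at most $K/\kappa+1$ members. The average of the right side over $(o,i)$ is thus $O(1/\kappa)$, which proves the claim.

Denote the common limit by $\phi$. Since the $W_j$ span $\R^d$, we have $\phi\in H^1(\T^d)$. By weak lower semicontinuity of the quadratic term,
\[
\limsup\cT_n\le\sum_j\int\lambda_j\rho\bigl(2f\phi-\delta^{-2}\phi^2-|\Pi_j\nabla\phi|^2\bigr)\le\cT_a .
\]
The last inequality uses the density of smooth functions in $H^1$.

\emph{Step 4: general mobilities.}
The symmetric matrices between $0$ and $I$ with trace $m$ form the convex hull of the orthogonal projections of rank $m$, and rational subspaces are dense. Mollification and a partition of unity therefore approximate any $a\in\cF_m$ in $L^1$ by finite convex combinations of rational projections with continuous weights. Any two independent sets of $m$ integer vectors can be joined by exchanging one vector at a time. We insert the cyclic sets and the necessary intermediate sets, and perturb the weights to make them positive. This gives elementary mobilities $a^i\to a$, in $L^1$ and almost everywhere, whose lists contain the cyclic sets.

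For $0<\eps<1$, the mobilities $a^{i,\eps}=(1-\eps)a^i+\eps\frac mdI$ are elementary. They converge to $a^\eps=(1-\eps)a+\eps\frac mdI$. They are uniformly elliptic, so their maximizers are bounded in $H^1$, and weak lower semicontinuity gives
\[
\limsup_i\cT_{a^{i,\eps}}\le\cT_{a^\eps}\le(1-\eps)^{-1}\cT_a .
\]
Fix a countable uniformly dense set of smooth data and a countable $C^1$-dense set of smooth test functions. We can choose elementary $\tilde a^l\to a$ in $L^1$ with $\limsup_l\cT_{\tilde a^l}\le\cT_a$ for these data. At stage $n$, use the annotation constructed for $\tilde a^{l_n}$, where $l_n\to\infty$ slowly enough. The resulting sequence is refining, respects the budget, and satisfies (U) and (R) on the countable sets. Lemma~\ref{lem:basic}(b) and the boundedness of $H\phi$ for smooth $\phi$ extend both properties to all smooth data.\qed

\subsection{Proof of Theorem~\ref{thm:accuracy}(b)}\label{app:upper}

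Fix a time, and write $(\rho,f)$ for the datum. Let $\phi=\phi_I$, $b=\nabla\phi$, and $Y(x)=x+\tau b(x)$. For small $\tau$, the map $Y$ is a diffeomorphism. A change of variables shows that, for smooth $\eta$ and bounded measurable $\psi$,
\begin{equation}\label{eq:change}
\int\eta\,\frac{\psi\circ Y-\psi}\tau=-\int\psi\,\nabla\cdot(\eta b)+O(\tau\|\psi\|_\infty).
\end{equation}
Now let $\psi=\phi_{P,\tau}\circ P$ and $R(x)=P(x)-x$. Choosing the target $P(Y(x))$ in the definition of $H$ gives
\[
(H\phi_{P,\tau})\circ P\ge2\,\frac{\psi\circ Y-\psi}\tau-\Bigl|b+\frac{R\circ Y-R}\tau\Bigr|^2 .
\]
Integrate against $\rho$. Applied to the components of $R$, formula \eqref{eq:change} shows that the cross term in the square is $O(h)$. Hence
\[
\int\rho\,(H\phi_{P,\tau})\circ P\ge-2\int\psi\,\nabla\cdot(\rho b)-\int\rho|b|^2-C\bigl(\tau+h+h^2/\tau^2\bigr).
\]
Replacing $(\rho,f)\circ P$ by $(\rho,f)$ in $\cT_{P,\tau}$ costs $O(h)$, by Lemma~\ref{lem:basic}(d). Using \eqref{eq:elliptic} and $\cT_I=\int\rho(\delta^{-2}\phi^2+|b|^2)$, we obtain
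\[
\cT_{P,\tau}\le\cT_I-\delta^{-2}\int\rho(\psi-\phi)^2+C\bigl(\tau+h+h^2/\tau^2\bigr).
\]
Combine this with \eqref{eq:easy}, \eqref{eq:reduction}, and $h\le\tau+h^2/\tau^2$. The constants depend on the population only through $\min\rho$ and bounds on finitely many derivatives. They are therefore uniform over the waves in part (a).\qed

\subsection{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

\emph{(i) implies (ii) and (iii).}
Take an optimal plan in \eqref{eq:oet} between $\xi_n$ and $\xi_n^{-e}$. Its quadratic transport cost and its two entropies are $o(\tau_n^2)$. The entropy dominates the squared Hellinger distance, so the marginals are within $o(\tau_n)$ of $\xi_n$ and $\xi_n^{-e}$ in total variation. Translating the second coordinate by $\tau_ne$ gives \eqref{eq:free} with $\zeta_n=\xi_n$. Apply Lemma~\ref{lem:free} with $W=\R^d$ to the maximizers $\phi_{P_n,\tau_n}$. As in Step 3 of Appendix~\ref{app:attain}, this gives (U) for $a=I$. Property (R) is \eqref{eq:easy}. Hence the sequence realizes $I$.

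\emph{(iii) implies (ii).}
Every smooth datum $(\rho,f)$ occurs at time $0$ in the population $\rho e^{tf}$. By Lemma~\ref{lem:basic}(b), the maps $t\mapsto\phi_{P_n,\tau_n}(\rho_t,f_t)\circ P_n$ are equicontinuous with values in $L^2$. By (iii) and \eqref{eq:reduction}, they converge to $\phi_I(\rho_t,f_t)$ in $L^2(\mathrm dt\dd x)$, and hence at $t=0$. Applying this to the data $(\rho,\lambda f)$ and using Lemma~\ref{lem:basic}(c,d), we get $\cT_n\to\cT_I$. Now (ii) follows from \eqref{eq:reduction}.

\emph{A consequence of (ii).}
Along a population, the functions $t\mapsto(\cT_n-\cT_I)(\rho_t,f_t)$ are uniformly Lipschitz and bounded below by $-o(1)$. By (ii) their integrals tend to zero, so they tend to zero uniformly. In particular, $\cT_n\to\cT_I$ for every smooth datum. Insert $\phi=\phi_I$ into \eqref{eq:identity}, and use \eqref{eq:taylor} and Proposition~\ref{prop:step}. The optimal plans then satisfy
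\begin{equation}\label{eq:strong}
\sum\gamma|V-\nabla\phi_I(x)|^2+\delta^2\sum\mu\bigl(\bar g-\delta^{-2}\phi_I\bigr)^2=\cE-\cT_I+o(1)\to0 .
\end{equation}
This holds for each smooth datum, and also uniformly over the time intervals of a population.

\emph{(ii) implies (i).}
Fix $e$. Choose a finite smooth partition of unity $(\eta_j)$ and smooth functions $\phi^j$ with $\nabla\phi^j=e$ near the support of $\eta_j$. Let $f^j=\delta^{-2}\phi^j-\Delta\phi^j$. Then $\phi_I(1,f^j)=\phi^j$, and $f^j=\delta^{-2}\phi^j$ on the support of $\eta_j$.

Let $\gamma^j$ be optimal between $\xi$ and $(1+\tau f^j)\xi$. By \eqref{eq:kkt}, Proposition~\ref{prop:step}(c), and \eqref{eq:strong}, both marginals of $\gamma^j$ have density $1+\tau f^j/2+o(\tau)$ with respect to $\xi$ on the support of $\eta_j$. Here and below, errors in densities are measured in $L^2(\xi)$. Put
\[
\tilde\eta_j=\eta_j(1-\tau f^j/2),\qquad\gamma_{xy}=\sum_j\tilde\eta_j(x)\gamma^j_{xy}.
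\]
Then $\gamma_0=(1+o(\tau))\xi$ and $\sum\gamma|V-e|^2\to0$. Since $\nabla\phi^j\cdot\nabla\eta_j=e\cdot\nabla\eta_j$, Taylor's formula gives
\[
\tilde\eta_j(x)=\tilde\eta_j(y)-\tau e\cdot\nabla\eta_j(y)+O\bigl(\tau|V-\nabla\phi^j(x)|+\tau^2\bigr).
\]
Multiply by $\gamma^j_{xy}$ and sum over $x$ and $j$. The remainder contributes $o(\tau)$ to the density, by Jensen's inequality and \eqref{eq:strong}. As $\sum_j\nabla\eta_j=0$, we obtain $\gamma_1=(1+o(\tau))\xi$. Let $\gamma_0^e$ be the translate of $\gamma_0$ by $\tau e$. The metric bounds stated after \eqref{eq:oet} yield
\[
\WFR(\xi^e,\xi)\le\WFR(\xi,\gamma_0)+W_2(\gamma_0^e,\gamma_1)+\WFR(\gamma_1,\xi)=o(\tau).
\]

\emph{The number of states.}
If $N_n=O(K_n^d)$ along a subsequence, Theorem~\ref{thm:distortion} with $m=d-1$ gives distortion greater than $1$ along that subsequence. This contradicts (ii).

\emph{Trajectories.}
The growth rates $g_t$ are uniformly bounded. By the Feynman--Kac formula, the law of $x^n_t$ is at most $Cp_t$. Lift the chain to $\R^d$ using the increments $y-x$. Its drift is $b^n_t(x)=\sum_yq_t(x,y)(y-x)$. Proposition~\ref{prop:step}(a) and \eqref{eq:strong} give, uniformly in $t$,
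\[
\sum p_t\bigl|b^n_t-\nabla\phi_I(\rho_t,f_t)\bigr|\to0,
\qquad
\sum_{x,y}p_t(x)q_t(x,y)|y-x|^2\le C\tau_n .
\]
By the second estimate and Doob's inequality, the expected supremum of the martingale part of the chain is $O(\sqrt{\tau_n})$. The WFR velocity is Lipschitz in space, so the first estimate and Gronwall's inequality complete the proof.\qed

\begin{thebibliography}{99}

\bibitem{Bou} G.~Bouchitt\'e, \emph{Optimization of light structures: the vanishing mass conjecture}, arXiv:2001.02022.

\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer, and F.-X.~Vialard, \emph{An interpolating distance between optimal transport and Fisher--Rao metrics}, Found. Comput. Math., 18 (2018), pp.~1--44.

\bibitem{CE} D.~Cordero-Erausquin, \emph{Sur le transport de mesures p\'eriodiques}, C. R. Acad. Sci. Paris S\'er. I Math., 329 (1999), pp.~199--202.

\bibitem{DGPR} G.~De~Philippis, L.~Gennaioli, A.~Pigati, and F.~Rindler, \emph{Scale-invariant bounds on thin sets for measures satisfying a first-order PDE and the anisotropic Michael--Simon inequality}, arXiv:2609.34573.

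\bibitem{GR} L.~Gennaioli and F.~Rindler, \emph{Concentration phenomena and the Vanishing Mass Conjecture}, arXiv:2608.20899.

\bibitem{GK} P.~Gladbach and E.~Kopfer, \emph{Stochastic homogenization of dynamical discrete optimal transport}, arXiv:2411.04157.

\bibitem{GKM} P.~Gladbach, E.~Kopfer, and J.~Maas, \emph{Scaling limits of discrete optimal transport}, arXiv:1809.01092.

\bibitem{GKMP} P.~Gladbach, E.~Kopfer, J.~Maas, and L.~Portinale, \emph{Homogenisation of dynamical optimal transport on periodic graphs}, arXiv:2110.15321.

\bibitem{HS} A.~Hraivoronska and F.~Santambrogio, \emph{Convergence of the fully discrete JKO scheme}, arXiv:2504.13513.

\bibitem{Huang} Z.~Huang, \emph{On the attainability of the singular Wiener bound}, arXiv:2508.08208.

\bibitem{KMV} S.~Kondratyev, L.~Monsaingeon, and D.~Vorotnikov, \emph{A new optimal transport distance on the space of finite Radon measures}, Adv. Differential Equations, 21 (2016), pp.~1117--1164.

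\bibitem{Li} Y.~Y.~Li, \emph{Some existence results for fully nonlinear elliptic equations of Monge--Amp\`ere type}, Comm. Pure Appl. Math., 43 (1990), pp.~233--271.

\bibitem{LMS} M.~Liero, A.~Mielke, and G.~Savar\'e, \emph{Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures}, Invent. Math., 211 (2018), pp.~969--1117.

\bibitem{OZ} H.~Owhadi and L.~Zhang, \emph{Metric-based upscaling}, Comm. Pure Appl. Math., 60 (2007), pp.~675--723.

\bibitem{PII} D.~Ponnoprat, N.~Isobe, and M.~Imaizumi, \emph{Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport}, arXiv:2605.08705.

\bibitem{WOT} G.~Schiebinger et al., \emph{Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming}, Cell, 176 (2019), pp.~928--943.

\bibitem{Serre} D.~Serre, \emph{Divergence-free positive symmetric tensors and fluid dynamics}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 35 (2018), pp.~1209--1234.

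\bibitem{TIGON} Y.~Sha, Y.~Qiu, P.~Zhou, and Q.~Nie, \emph{Reconstructing growth and dynamic trajectories from single-cell transcriptomics data}, Nat. Mach. Intell., 6 (2024), pp.~25--39.

\bibitem{YWZZ} J.~Ying, X.~Wang, P.~Zhou, and L.~Zhang, \emph{Wasserstein--Fisher--Rao reconstruction of discrete space population dynamics}, arXiv:2611.33923.

\end{thebibliography}

\end{document}
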